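# Slow Rates and Minimax Lower Bounds for estimating the Local eXplanatory Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Local eXplanatory Importance (LXI) of Amoukou and Brunel is the fraction of Sufficient Explanations that contain a feature. It is computed from estimated Same Decision Probabilities (SDP), by counting either all inclusion-minimal explanations or only the smallest ones. We show that the first version is much harder to estimate in the worst case, even when the error is averaged over the sufficiency threshold.

Take $n$ observations, $p$ independent fair signs as features with $n\le p\le n^{O(1)}$, and explanations of size at most a fixed $k\ge2$. Up to logarithms, the SDP and the second version can be estimated at rate $n^{-1/2}$, while the minimax rate of the first is $n^{-1/(2\cdot3^{k-1})}$. For Lipschitz models on the uniform cube, explained at its centre with no size limit, a small constant error requires $2^{(\gamma+o(1))p^2}$ observations, with the sharp constant $\gamma\approx0.617$. The second version needs only $2^{O(p\log p)}$. We also determine the condition number of the first version within a factor 12, and give nearly matching bounds for dependent binary features.

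## 1 Introduction

A Sufficient Explanation of a prediction is an inclusion-minimal set of features whose values preserve the prediction with probability at least $\pi$ (Wang et al., 2021). An instance often has many of them. Amoukou and Brunel (2022) summarize them by the LXI, which records how often each feature occurs. The count runs over all Sufficient Explanations (A-SE) or over those of minimum size (M-SE).

Their statistical guarantee is a consistency theorem for a Random Forest estimator of the SDP, from which the LXI is obtained by plug-in. It gives no rate. We ask how far this guarantee can be improved by any estimator, and find that the answer depends strongly on which explanations are counted.

In the table below, errors are averaged over $\pi$, and sample sizes refer to error $1/200$. The M-SE column gives upper bounds. The A-SE column gives both upper and lower bounds.

| Features and instance $x$ | Size limit | M-SE | A-SE |
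|---|---|---|---|
| Independent fair signs, $n\le p\le n^{O(1)}$ | fixed $k\ge2$ | error $n^{-1/2}$, up to logarithms | error $n^{-1/(2\cdot3^{k-1})}$, up to logarithms |
| Dependent binary, $P(X=x)\ge\frac12$ | fixed $k\ge2$ | $O(\ln^3p)$ samples | $p^{2k-2}$ samples, up to $O(\ln p)$ |
| Dependent binary, $P(X=x)\ge\frac12$ | none | $O(p^5)$ samples | $4^p$ samples, up to $p^{O(1)}$ |
| Uniform on $[0,1]^p$, Lipschitz model, $x$ the centre | none | $2^{O(p\log p)}$ samples | $2^{(\gamma+o(1))p^2}$ samples |

The first row gives the rates $n^{-1/6}$, $n^{-1/18}$ and $n^{-1/54}$ for explanations of at most two, three and four features. Its lower bound holds even for noiseless classifiers that the estimator may query freely.

## 2 Motivations and Related works

Much of the theory of probabilistic explanations concerns computation (Wäldchen et al., 2021; Arenas et al., 2022; Bassan et al., 2026). Amoukou and Brunel avoid this cost by preselecting a few features and enumerating their subsets. The obstacle studied here is statistical, so it remains when enumeration is free.

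Counting explanations is also used in logic-based explainability. Yu et al. (2023) call the resulting score formal feature attribution and study its complexity. Biradar et al. (2024) connect such scores to the voting index of Holler and Packel (1983). In both works sufficiency is decided exactly, with no sampling error. Sharp statistical guarantees were recently obtained for global scores of Shapley type (arXiv:2612.43029). We know of no earlier rate or statistical lower bound for the LXI.

The closest antecedent of our constructions is the sensitivity of voting power to the quota (Zuckerman et al., 2012). In particular, Oren et al. (2014) express the Shapley value for weights $2^{-i}$ through the binary digits of the quota. We also use positional weights. We add many weak features that multiply one explanation until it dominates the count, so that even the last digit changes the LXI by a constant.

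## 3 The Local eXplanatory Importance as an estimation problem

We observe $n$ independent copies of $(X,Y)$, with $p$ features and $Y\in\{0,1\}$, and explain the instance $(x,1)$. Regression at level $t$ reduces to this case through the response $\mathbf 1\{(Y-y)^2\le t\}$.

Fix $2\le k\le p$, and put $\mathcal S=\{S\subset[p]:|S|\le k\}$ and $N=|\mathcal S|$. Taking $k=p$ removes the size limit. A *table* is a function $v:\mathcal S\to\mathbb R$. The SDP table of a law $P$ is
$$v_P(S)=P(Y=1\mid X_S=x_S).$$

**Definition 3.1 (A-SE, M-SE and LXI).** A set $S\in\mathcal S$ is *sufficient* at $\pi$ if $v(S)\ge\pi$. The A-SE $\mathcal A(v,\pi)$ is the family of inclusion-minimal sufficient sets. The M-SE is the family of sufficient sets of smallest size. The vectors $L^A(v,\pi),L^M(v,\pi)\in[0,1]^p$ give the fraction of each family that contains each feature. They are zero if the family is empty.

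The LXI can jump when $\pi$ crosses an entry of the table, so near-ties give trivial lower bounds at a fixed threshold. We remove this effect by averaging over $\pi$, as is done with random thresholds in replicable learning (Impagliazzo et al., 2022).

**Definition 3.2 (Risk).** Write $L^A(v)$ for the curve $\pi\mapsto L^A(v,\pi)$, and let
$$d(L,L')=\int_{\mathbb R}\|L(\pi)-L'(\pi)\|_\infty\,d\pi .$$
For a class of laws $\mathcal P$, set
$$R_n^A=\inf_{\widehat L}\sup_{P\in\mathcal P}E\,d\big(\widehat L,L^A(v_P)\big),\qquad n^A=\min\{n:R_n^A\le1/200\}.$$
The infimum is over all estimators. Define $R_n^M$ and $n^M$ likewise.

The curves of SDP tables vanish outside $[0,1]$, so $d$ is the mean error at a uniformly chosen threshold. We write $H_m=\sum_{i=1}^m1/i$, with $H_0=0$. Constants $C$ are absolute, and $c_k,C_k>0$ depend only on $k$.

## 4 Stability and minimax rates of the LXI

### 4.1 From the SDP to the LXI

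Let $\kappa^A$ be the least constant such that $d(L^A(v),L^A(v'))\le\kappa^A\|v-v'\|_\infty$ for all tables. Define $\kappa^M$ likewise.

**Theorem 4.1.** *For all $2\le k\le p$,*
$$\frac Np\le\kappa^A\le\frac{12N}p,\qquad \kappa^M\le(k+1)H_N .$$

Thus any consistent SDP estimator gives an LXI estimator that is consistent for $d$. With no size limit, however, its error can be amplified by order $2^p/p$ for the A-SE, against $O(p^2)$ for the M-SE.

### 4.2 Independent binary features

**Theorem 4.2.** *Let $X$ be uniform on $\{-1,1\}^p$, let the law of $Y$ given $X$ be arbitrary, and let $x=(1,\dots,1)$. Put $\theta=3^{1-k}$. Then*
$$R_n^M\le C_k\Big(\frac{\ln^3p}{n}\Big)^{1/2},\qquad R_n^A\le C_k\Big(\frac{\ln^3p}{n}\Big)^{\theta/2}.$$
*If $p\ge n\ge C_k$, then*
$$R_n^A\ge c_k\,n^{-\theta/2}.$$
*The lower bound also holds if $Y=f(X)$ is deterministic and the estimator makes $n$ adaptive queries to $f$.*

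The number 3 comes from Parseval's identity. About $\delta^{-2}$ features can each move the SDP by $\delta$. They can therefore divide an interval of length $\delta$ into steps of length $\delta^3$. Each further feature allowed in an explanation repeats this refinement.

### 4.3 Dependent binary features

Dependence removes the Parseval constraint. The next class is favourable for estimating the SDP, since every conditioning event has probability at least one half.

**Theorem 4.3.** *Let $x=(1,\dots,1)$, and consider all laws with $X\in\{0,1\}^p$ and $P(X=x)\ge1/2$. Then*
$$n^M\le Ck^2\ln^3N,\qquad n^A\le C(N/p)^2\ln N .$$
*For fixed $k\ge2$ and large $p$, we have $n^A\ge c_kp^{2k-2}$. For large $k=p$, we have $n^A\ge4^p/p^{C}$. Both lower bounds hold even if the estimator knows that $Y=X_1\cdots X_p$.*

### 4.4 Continuous features

Let $\mathrm{Ent}$ be the binary entropy in bits, and let $\gamma=\max_{0\le\alpha\le1}\alpha\,\mathrm{Ent}(\alpha)\approx0.617$.

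**Theorem 4.4.** *Let $X$ be uniform on $[0,1]^p$, let $x$ be the centre, and let $k=p$. Consider all laws for which $g(z)=P(Y=1\mid X=z)$ satisfies $|g(z)-g(z')|\le\|z-z'\|_1$. As $p\to\infty$,*
$$n^M\le2^{O(p\log p)},\qquad n^A=2^{(\gamma+o(1))p^2}.$$

Here two costs compound. Sets of size $\alpha p$ can force an accuracy of about $2^{-p\,\mathrm{Ent}(\alpha)}$, and this accuracy must be reached by smoothing in $\alpha p$ dimensions.

All proofs are in the Appendix.

**Choosing the version and the threshold.** The two versions are different quantities, but when either suits the application, the M-SE has much better worst-case guarantees. Raising the threshold does not remove the gap. Indeed, replace $Y$ by 1 with probability $0.9$, independently of everything else. This turns $v$ into $0.9+0.1v$ and adds no information. Our examples then have their hard thresholds in $[0.9,1]$, with the risk divided by ten.

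## 5 A worked example

The instability is visible with ten features, the number that Amoukou and Brunel preselect. Take independent fair signs, $x=(1,\dots,1)$, $\pi=0.9$, and
$$P(Y=1\mid X)=\tfrac12+\tfrac12\sum_{i=1}^{10}2^{-i}X_i .$$
A set is sufficient when $\sum_{i\in S}2^{-i}\ge0.8$. The A-SE is
$$\{1,2,3\},\quad\{1,2,4\},\quad\{1,2,5,6,7\},\quad\{1,2,5,6,8\}.$$
If every SDP is overestimated by $10^{-4}$, the set $\{1,2,5,6,9,10\}$ joins this family. The LXI of feature 10 moves from 0 to $1/5$. It then ties with feature 3, whose coefficient is 128 times larger. The M-SE does not change.

## 6 Conclusion

Consistency passes from the SDP to both versions of the LXI, but fast rates need not pass to the A-SE version. In the three settings considered, plug-in estimators attain the optimal exponents for that version, so no other estimator can improve them.

These are worst-case results. The plug-in LXI is exact whenever the distance from $\pi$ to every entry of the table exceeds the estimation error. We have not optimized the constants, and our proof of the lower bound in Theorem 4.2 needs $n$ doubly exponential in $k$. The exact logarithmic factors in that theorem, and its analogue for $p$ much smaller than $n$, remain open.

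# Appendix

## A Proofs

### A.1 Main tools

**(T1) Nested families.** If $\mathcal F\subset\mathcal G$ have sizes $a\le b$, their frequency vectors differ by at most $H_b-H_a$ in sup norm. Indeed, for $b>0$ the added sets carry weight $(b-a)/b\le H_b-H_a$.

**(T2) Hoeffding's maximal inequality.** Suppose each of $N$ random variables is an average of $n$ independent terms in $[0,B]$. Their largest absolute deviation from their means has expectation at most $B\sqrt{\ln(2N)/(2n)}$.

**(T3) Le Cam's bound** (see Tsybakov, 2009, Chapter 2). Suppose two laws of the data have Kullback–Leibler divergence at most $1/2$. Then the average of the two expected errors of any estimator is at least a quarter of the distance between the two targets. This follows from Pinsker's inequality and the triangle inequality. We use it with
$$\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le\tfrac{16}3(a-b)^2\qquad\text{for }a,b\in[\tfrac14,\tfrac34].$$

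**(T4) The skew Bollobás theorem** (Frankl, 1982; Kalai, 1984). Let $(A_t,B_t)$ be a sequence of pairs of disjoint sets with $|A_t|\le a$ and $|B_t|\le b$. If $A_s\cap B_t\ne\emptyset$ whenever $s<t$, there are at most $\binom{a+b}a$ pairs.

### A.2 Proof of Theorem 4.1

The idea is to let the sets become sufficient one at a time. For an ordering $S_1,\dots,S_N$ of $\mathcal S$, let $\ell_t$ be the LXI, in either version, when the sufficient sets are $S_1,\dots,S_t$. Put $\ell_0=0$ and $V=\sum_t\|\ell_t-\ell_{t-1}\|_\infty$.

On the closed convex cone $v(S_1)\ge\dots\ge v(S_N)$, we have, as for the Lovász extension,
$$L(v,\pi)=\sum_t(\ell_t-\ell_{t-1})\,\mathbf 1\{\pi\le v(S_t)\}.$$
So $v\mapsto L(v)$ is $V$-Lipschitz on this cone. Equality holds when a small constant is added to a table in the cone with distinct entries. Every segment of tables splits into finitely many pieces, each inside one cone. Hence **$\kappa$ is the maximum of $V$ over all orderings**.

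*The M-SE.* The minimum size never increases with $t$. The step at which it becomes $j$ costs at most 1. By (T1), the later additions of size $j$ cost at most $\frac12,\frac13,\dots$. Thus $V\le\sum_{j=0}^kH_{\binom pj}\le(k+1)H_N$.

*Upper bound for the A-SE.* Discard each step at which $S_t$ contains an earlier set, since it changes nothing. Let $\mathcal A_t$ be the A-SE after step $t$, and let $a_t=|\mathcal A_t|$, with $a_0=0$. Then $S_t\in\mathcal A_t$ and $\mathcal A_t\setminus\{S_t\}\subset\mathcal A_{t-1}$. Applying (T1) twice gives
$$\|\ell_t-\ell_{t-1}\|_\infty\le H_{a_{t-1}}-H_{a_t}+\frac2{a_t}.$$
Therefore $V\le2\sum_t1/a_t$.

Fix $j\ge1$, and consider the steps with $|S_t|=j$ and $a_t\le m$. Form $B_t$ by picking an element outside $S_t$ from each other member of $\mathcal A_t$. Then $|B_t|\le m-1$. An earlier set of size $j$ contains a member of $\mathcal A_t$ other than $S_t$, so it meets $B_t$.

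By (T4), the number of these steps is at most $\binom{j+m-1}j$. It is also at most $\binom pj$. Summation by parts gives
$$\sum_{t:|S_t|=j}\frac1{a_t}\le\sum_{m=1}^{p-j+1}\frac1m\binom{j+m-2}{j-1}.$$
For $j=1$ the right side is $H_p$. For $j\ge2$ it equals
$$\frac1{j-1}\sum_{m=1}^{p-j+1}\binom{j+m-2}{j-2}\le\frac1{j-1}\binom p{j-1}\le\frac2{p+1}\binom{p+1}j .$$
The empty set contributes 1. Since $1\le H_p\le(p+1)/2\le N/p$, we get
$$V\le2(1+H_p+4N/p)\le12N/p.$$

*Lower bound for the A-SE.* Order $\mathcal S$ by decreasing value of $\sum_{i\in S}2^{-i}$. Then $S_t\in\mathcal A_t$. Every other member of $\mathcal A_t$ has the form $(S_t\cap[i-1])\cup\{i\}$, with $i\notin S_t$ and $i<\max S_t$. Hence $a_t\le p$, and the largest feature used by $\mathcal A_t$ is $\max S_t$, where $\max\emptyset=0$.

Consecutive sets have different maxima. If both maxima were $i$, both values would be odd multiples of $2^{-i}$, and $S_{t-1}\setminus\{i\}$ would lie strictly between them. So at each step some coordinate passes between 0 and a value of at least $1/p$. This gives $V\ge N/p$. ∎

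### A.3 Proof of Theorem 4.2

As $\pi$ decreases, an explanation can leave the A-SE only when a smaller set becomes sufficient. The error is therefore governed by how densely the SDP values of sets of size below $k$ fill the line. For a table $v$, put
$$\Sigma_j=\{v(S):|S|\le j\},\qquad \Delta_i=\max_{S\in\mathcal S,\ i\in S}|v(S)-v(S\setminus\{i\})|.$$

**Lemma A.1.** *Suppose $\sum_i\Delta_i^2\le D^2$. For $0\le j\le k$ and $0<\rho\le1$, the $D\rho$-neighbourhood of $\Sigma_j$ has measure at most $(j+1)(j+2)D\rho^{3^{-j}}$.*

**Proposition A.2.** *Let $v,\hat v$ take values in $[0,1]$, and suppose that $v$ satisfies $\sum_i\Delta_i^2\le D^2$ with $D\ge1$. Then*
$$d\big(L^A(v),L^A(\hat v)\big)\le k(k+1)D\,\big(6H_N\|v-\hat v\|_\infty\big)^\theta .$$

The matching example is an additive table $w(S)=\sum_{i\in S}w_i$. For an integer $m\ge2$ and $1\le l\le k$, set
$$\delta_l=m^{-3^{l-1}},\qquad M_l=\delta_l^{-2}.$$
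Thus $\delta_{l+1}=\delta_l/M_l$. Take disjoint groups of features $G_1,\dots,G_k$ with $|G_l|=M_l$.

- For $l<k$, the weights in $G_l$ are $\delta_{l+1},2\delta_{l+1},\dots,M_l\delta_{l+1}$.
- Every weight in $G_k$ is $\delta_k$.
- All other weights are zero.

The groups use at most $2M_k$ features, and $\sum_iw_i^2\le k$. Each $\tau\in(0,\delta_1]$ has a unique expansion
$$\tau=\sum_{l<k}a_l\delta_{l+1}+r,\qquad a_l\in\{0,\dots,M_l-1\},\quad0<r\le\delta_k .$$
When no digit $a_l$ is zero, let $Q(\tau)$ consist of the feature of weight $a_l\delta_{l+1}$ from each $G_l$ with $l<k$. The next proposition says that the LXI displays these digits.

**Proposition A.3.** *For all $\tau\in(0,\delta_1]$ outside a set of measure at most $C_k\delta_1/m^2$, the set $Q(\tau)$ is defined and*
$$\|L^A(w,\tau)-\mathbf 1_{Q(\tau)}\|_\infty\le C_k/m^2 .$$

We first deduce the theorem and then prove these three statements.

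*Upper bounds.* Let $\hat v(S)$ be the sample mean of $2^{|S|}Y\mathbf 1\{X_S=x_S\}$, clipped to $[0,1]$. By (T2), $E\|\hat v-v_P\|_\infty\le C_k\sqrt{\ln p/n}$. Since $H_N\le C_k\ln p$, Theorem 4.1 gives the bound on $R_n^M$.

Write $P(Y=1\mid X=z)=\sum_T\beta_T\prod_{i\in T}z_i$. Then $v_P(S)=\sum_{T\subset S}\beta_T$ and $\sum_T\beta_T^2\le1$. By Cauchy–Schwarz,
$$\sum_i\Delta_i^2\le2^{k-1}\sum_i\ \sum_{T\ni i,\ |T|\le k}\beta_T^2\le k2^{k-1}.$$
Proposition A.2 and Jensen's inequality give the bound on $R_n^A$.

*Lower bound.* Let $m$ be the largest integer with $2M_k\le n$. The groups fit because $p\ge n$. For large $n$, we have $n\delta_k^2\le4$ and $\delta_1\ge n^{-\theta/2}$.

When $Q(\tau)$ and $Q(\tau+\delta_k)$ are both defined, they have different weights and so are different sets. Since $\delta_k\le\delta_1/m^2$, Proposition A.3 gives, for large $m$,
$$d\big(L^A(w),L^A(w+\delta_k)\big)\ge\delta_1/2. \tag{A.1}$$

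We realize these tables with a complex Riesz product, a device of Salem and Zygmund (1947). By Vandermonde's determinant, there are reals $\lambda_0,\dots,\lambda_k$ with $\sum_s\lambda_ss^j=\mathbf 1\{j=1\}$ for $0\le j\le k$. Define
$$F(z)=\operatorname{Im}\sum_{s=0}^k\lambda_s\prod_{i=1}^p\big(1+\sqrt{-1}\,s\,w_iz_i\big).$$
The part of $F$ of degree at most $k$ is $\sum_iw_iz_i$. Each product has modulus at most $e^{s^2k/2}$, so $|F|\le K$ for some $K\ge1$ depending only on $k$.

Put $c=1/(4K+4)\le1/8$. For $\sigma\in\{0,1\}$, let
$$P_\sigma(Y=1\mid X=z)=g_\sigma(z)=\tfrac12+c\,(F(z)+\sigma\delta_k)\in[\tfrac14,\tfrac34].$$
The SDP tables are $v_\sigma=\frac12+c(w+\sigma\delta_k)$. The divergence between the two samples is at most $\frac{16}3nc^2\delta_k^2\le\frac13$. By (T3) and (A.1), $R_n^A\ge c\delta_1/8$.

*Deterministic classifiers.* Under hypothesis $\sigma$, draw the values $f(z)\sim\mathrm{Ber}(g_\sigma(z))$ independently. Each new query returns a fresh Bernoulli variable. The chain rule therefore gives the same divergence bound for $n$ adaptive queries, which can also simulate a sample.

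Let $v_f$ be the SDP table of $f$. Each entry averages at least $2^{p-k}$ independent values. By (T2) and Theorem 4.1,
$$E\,d\big(L^A(v_f),L^A(v_\sigma)\big)\le12N\sqrt{2^{k-p}\ln(2N)}.$$
This is at most $c\delta_1/16$ when $p\ge n\ge C_k$. Hence every estimator has risk at least $c\delta_1/16$ for some $f$. ∎

*Proof of Lemma A.1.* Relabel the features so that $\Delta_i$ is nonincreasing. Then $\Delta_i\le D/\sqrt i$. Put $\varepsilon_1=\rho^{3^{-j}}$ and $\varepsilon_{l+1}=\varepsilon_l^3$, so that $\varepsilon_{j+1}=\rho$.

Call $\{i_1<\dots<i_l\}$ *heavy* if $i_s\le\varepsilon_s^{-2}$ for all $s\le l$. The empty set is heavy. The number of heavy sets of size $l$ is at most $\prod_{s\le l}\varepsilon_s^{-2}=\varepsilon_1/\varepsilon_{l+1}$.

Given $S$ with $|S|\le j$, let $Q$ be its longest heavy initial segment, and let $l=|Q|$. Every element of $S\setminus Q$ exceeds $\varepsilon_{l+1}^{-2}$. Thus
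$$|v(S)-v(Q)|\le(j-l)D\varepsilon_{l+1}.$$
Since $\rho\le\varepsilon_{l+1}$, the neighbourhood is covered by intervals of radius $(j-l+1)D\varepsilon_{l+1}$ around the values of heavy sets of size $l$. Their total length is at most
$$\sum_{l=0}^j2(j-l+1)D\varepsilon_1=(j+1)(j+2)D\varepsilon_1.\qquad∎$$

*Proof of Proposition A.2.* Put $\eta=\|v-\hat v\|_\infty$ and $\rho=6H_N\eta$. As the distance is at most 1, we may assume $0<\rho\le1$.

Let $I$ be a component of $\mathbb R\setminus\Sigma_{k-1}$. On $I$, the sufficient sets of size below $k$ do not change. So $\mathcal A(v,\pi)$ shrinks as $\pi$ increases, and $\psi(\pi)=H_{|\mathcal A(v,\pi)|}$ is nonincreasing on $I$ with values in $[0,H_N]$.

Suppose $[\pi-\eta,\pi+\eta]\subset I$. Then $\hat v$ has the same sufficient sets of size below $k$ at $\pi$. Hence both $\mathcal A(v,\pi)$ and $\mathcal A(\hat v,\pi)$ lie between $\mathcal A(v,\pi+\eta)$ and $\mathcal A(v,\pi-\eta)$. By (T1), the error at $\pi$ is at most $2(\psi(\pi-\eta)-\psi(\pi+\eta))$. Its integral over these thresholds is at most $4\eta H_N$.

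The rest of $I$ has measure at most $2\eta$. So $I$ contributes at most $\min(|I|,\rho)$, which is at most the measure of the part of $I$ within $\rho$ of $\Sigma_{k-1}$. Sum over $I$ and apply Lemma A.1 with $j=k-1$. ∎

*Proof of Proposition A.3.* Write $G_{\le l}=G_1\cup\dots\cup G_l$. We have
$$|G_{\le l}|\le2M_l,\qquad|G_{\le l-1}|\le2M_l/m^2,\qquad M_1\cdots M_{k-1}=\delta_1/\delta_k .$$
Call a set $Q=\{i_1,\dots,i_{k-1}\}$, listed in order of groups, *irregular* if $i_l\in G_{\le l}$ for all $l$ and $i_l\notin G_l$ for some $l$. There are at most $C_k\delta_1/(\delta_km^2)$ irregular sets.

Exclude three kinds of thresholds.

1. Those with a zero digit. They have measure at most $k\delta_1/m^2$.
2. Those within $k\delta_{l+1}$ of $\Sigma_{l-1}$, for the table $w$ and some $1\le l<k$. Lemma A.1 with $D=k$ bounds their measure by $C_km^{-3}=C_k\delta_1/m^2$.
3. Those in $(w(Q),w(Q)+\delta_k]$ for an irregular $Q$. They have measure at most $C_k\delta_1/m^2$.

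Fix a remaining $\tau$, and let $S=\{i_1,\dots,i_s\}\in\mathcal A(w,\tau)$. By minimality, $S$ has no feature of weight zero, so we may list it in order of groups.

We claim that $i_l\in G_{\le l}$ for all $l$. Otherwise $l<k$, and $i_l,\dots,i_s$ all have weight at most $\delta_{l+1}$. Minimality then gives
$$\tau-k\delta_{l+1}\le w(\{i_1,\dots,i_{l-1}\})<\tau,$$
contrary to exclusion 2.

By the claim, the number of explanations that avoid $G_k$ is at most
$$C_k(M_1\cdots M_{k-1})M_{k-1}=C_kM_k\delta_1\delta_{k-1}\le C_kM_k/m^2 .$$

If $S$ meets $G_k$, the claim forces $s=k$. The set $Q=S\setminus\{i_k\}$ then satisfies $\tau-\delta_k\le w(Q)<\tau$. By exclusion 3, it has one feature in each $G_l$ with $l<k$. Both $w(Q)$ and $w(Q(\tau))$ are multiples of $\delta_k$ in $[\tau-\delta_k,\tau)$, so they are equal. Expansions with digits in $\{1,\dots,M_l\}$ are unique, and hence $Q=Q(\tau)$.

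Conversely, each of the $M_k$ sets $Q(\tau)\cup\{i\}$ with $i\in G_k$ is an explanation. Its weight lies in $[\tau,\tau+\delta_k)$, and each of its features weighs at least $\delta_k$. These sets make up all but a fraction $C_k/m^2$ of the A-SE. Each contains $Q(\tau)$, and any other feature belongs to at most one of them. ∎

### A.4 Proof of Theorem 4.3

*Upper bounds.* Estimate $v_P(S)$ by the ratio of the empirical probabilities of $\{Y=1,X_S=x_S\}$ and $\{X_S=x_S\}$, with $0/0=0$. The true denominator is at least $1/2$. So the error of the ratio is at most four times the larger of the two errors. By (T2), $E\|\hat v-v_P\|_\infty\le C\sqrt{\ln N/n}$, and Theorem 4.1 gives both bounds.

*The table.* Take $r$ groups $G_1,\dots,G_r$, each with $M-1$ features labelled $1,\dots,M-1$. Take $q$ further groups $B_1,\dots,B_q$, each with $K$ features. We require
$$r+q\le k,\qquad r(M-1)+qK\le p,\qquad K^{\lceil q/10\rceil}\ge4rM .$$
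Put $T=M^r$. For large $p$, the following choices meet these requirements.

- For fixed $k$, take $r=k-1$, $q=1$, $K=\lfloor p/2\rfloor$ and $M=\lfloor p/(10k)\rfloor$. Then $T\ge c_kp^{k-1}$.
- For $k=p$, take $M=K=2$, $q=10\lceil\log_2(8p)\rceil$ and $r=p-2q$. Then $T\ge2^p/(16p)^{20}$.

It suffices to show that $n^A>T^2/3$ when $T$ is large.

Let $a_l(S)$ be the largest label in $S\cap G_l$, or 0 if there is none. Let $b(S)$ be the number of groups $B_i$ that meet $S$. Define
$$w(S)=\sum_{l=1}^ra_l(S)M^{-l}+\frac{b(S)}{qT}.$$
Expand $\tau\in(0,1]$ as $\sum_la_lM^{-l}+\rho/T$, with digits $0\le a_l<M$ and $0<\rho\le1$. Call $\tau$ *good* if $\rho>1/10$. Let $Q$ consist of the feature labelled $a_l$ in $G_l$, for each nonzero digit.

A set $S$ is sufficient at $\tau$ in exactly two cases.

- Its digit vector exceeds $(a_l)$ lexicographically. If $S$ is minimal, it consists of $Q\cap(G_1\cup\dots\cup G_{l-1})$ and one feature of $G_l$, for some $l$. There are at most $rM$ such sets.
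- Its digit vector equals $(a_l)$, and $b(S)\ge j:=\lceil\rho q\rceil$. The minimal sets consist of $Q$ and $j$ features from distinct groups $B_i$. For good $\tau$ there are at least $K^j\ge4rM$ of them.

So at a good threshold, the LXI on $G_1\cup\dots\cup G_r$ is within $1/5$ of $\mathbf 1_Q$. Two good thresholds at least $1/T$ apart have different digits, and their LXI vectors differ by at least $3/5$.

*The laws.* Draw a nonempty set $Z$ as follows. For each $l\le r$ and $1\le a<M$, with probability $M^{-l}$ it is the set of features in $G_l$ with label at least $a$. For each $i\le q$, with probability $1/(qT)$ it is $B_i$. These probabilities sum to 1, and $P(Z\cap S\ne\emptyset)=w(S)$.

With probability $\mu$ set $X=x$. Otherwise set $X_i=\mathbf 1\{i\notin Z\}$. Let $Y=X_1\cdots X_p$. Then
$$v_P(S)=\frac{\mu}{\mu+(1-\mu)(1-w(S))}.$$
With $u=(1-\pi)/\pi$, the condition $v_P(S)\ge\pi$ reads $w(S)\ge1-u\mu/(1-\mu)$.

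Take $\mu_0=\frac12$ and $\mu_1=\frac12+\frac1{2(T+1)}$. The corresponding thresholds for $w$ are
$$\tau_0=1-u,\qquad\tau_1=1-u-2u/T .$$
For $u\in[\frac12,\frac34]$ and large $T$, they lie in $(0,1)$ and are at least $1/T$ apart. Both are good on a set of such $u$ of measure at least $\frac14-\frac2{40}-O(1/T)\ge\frac16$. On this range $|d\pi/du|\ge16/49$. The two LXI curves are therefore at distance at least
$$\tfrac35\cdot\tfrac16\cdot\tfrac{16}{49}>\tfrac1{32}.$$

The two laws differ only in $P(Y=1)$, so the divergence between the samples is at most $4n/(3T^2)$. For $n\le T^2/3$, (T3) gives $R_n^A\ge1/128>1/200$. ∎

### A.5 Proof of Theorem 4.4

*Upper bounds.* For $|S|=j$ and $0<h\le1$, let $\hat v(S)$ be the sample mean of
$$h^{-j}\,Y\,\mathbf 1\{\|X_S-x_S\|_\infty\le h/2\},$$
clipped to $[0,1]$. Before clipping, the bias is at most $jh/2$ and the variance is at most $1/(nh^j)$.

With a common bandwidth, (T2) gives
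$$E\|\hat v-v_P\|_\infty\le ph/2+h^{-p}\sqrt{\ln(2N)/n}.$$
Since $\kappa^M=O(p^2)$, taking $h$ to be a small multiple of $p^{-3}$ shows that $n^M\le2^{O(p\log p)}$.

For the A-SE, use $h=n^{-1/(j+2)}$ for sets of size $j$. The two tables have the same sufficient sets unless $\pi$ lies between $v_P(S)$ and $\hat v(S)$ for some $S$. Hence
$$R_n^A\le\sum_SE|\hat v(S)-v_P(S)|\le(p+1)\sum_{j=0}^p\binom pjn^{-1/(j+2)}.$$
Using $\binom pj\le2^{p\,\mathrm{Ent}(j/p)}$, we obtain
$$n^A\le\max_j\Big(200(p+1)^2\binom pj\Big)^{j+2}\le2^{\gamma p^2+O(p\log p)}.$$

*The coding.* The lower bound combines arithmetic coding with Assouad's method. Let $\alpha\in[\frac12,1)$ attain $\gamma$. Split the features into $q=\lceil\log_2p\rceil$ pairs and the set $[r]$, where $r=p-2q$.

For subsets of $[r]$, write $Q'<Q$ if the least element of their symmetric difference lies in $Q$. Put $\lambda_Q=\alpha^{|Q|}(1-\alpha)^{r-|Q|}$ and
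$$W(u)=(1-\alpha)\sum_{i=1}^ru_i\prod_{j<i}\big(1-\alpha+(2\alpha-1)u_j\big).$$
Grouping the sets $Q'<Q$ by their first difference from $Q$ gives $W(\mathbf 1_Q)=\sum_{Q'<Q}\lambda_{Q'}$. So the intervals
$$J_Q=\big(W(\mathbf 1_Q),\,W(\mathbf 1_Q)+\lambda_Q\big]$$
partition $(0,1]$. On $[-1,1]^r$, each factor in the product has modulus at most $\alpha$, and thus $|W|\le1$. Since $W$ is multilinear, also $|\partial_iW|\le1$ there.

Let $\mathcal T$ be the family of sets $Q$ with $\big||Q|-\alpha r\big|\le\sqrt r$. Chebyshev's inequality gives $\sum_{Q\in\mathcal T}\lambda_Q\ge3/4$. Set
$$h=\max_{Q\in\mathcal T}\lambda_Q=2^{-r\,\mathrm{Ent}(\alpha)+O(\sqrt r)} .$$

*The models.* For $z\in[0,1]^p$, define
$$u_i=1-4|z_i-\tfrac12|,\qquad\varphi_i=\frac{(1-|z_i-\frac12|/h)_+-h}{1-h}.$$
Both functions have mean zero and equal 1 at $z_i=1/2$. So the conditional mean of a multilinear polynomial in $u$, or in $\varphi$, given $X_S=x_S$ is its value at $\mathbf 1_S$. Let
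$$e_Q(\varphi)=\prod_{i\in Q}\varphi_i\prod_{i\in[r]\setminus Q}(1-\varphi_i)\prod_{\text{pairs }\{a,b\}}(\varphi_a+\varphi_b-\varphi_a\varphi_b).$$
Then $e_Q(\mathbf 1_S)$ is 1 if $S\cap[r]=Q$ and $S$ meets every pair, and is 0 otherwise. For $\omega\in\{0,1\}^{\mathcal T}$, put
$$F_\omega=\sum_{Q\in\mathcal T}\omega_Q\lambda_Qe_Q,\qquad g_\omega(z)=\tfrac12+\tfrac18\big(W(u)+F_\omega(\varphi)\big).$$

We check that these models belong to the class. The multilinear polynomial $F_\omega$ and its first partial derivatives are bounded by $h$ on $\{0,1\}^p$. Since $-2h\le\varphi_i\le1$, multilinear interpolation bounds them at $\varphi$ by
$$h\prod_i\big(|\varphi_i|+|1-\varphi_i|\big)\le h(1+4h)^p\le2h$$
for large $p$. So $g_\omega\in[\frac14,\frac34]$. Its Lipschitz constant in each coordinate is at most $\frac18\big(4+\frac{2}{1-h}\big)\le1$.

For large $p$ we have $E\varphi_i^2\le h$ and $E(1-\varphi_i)^2\le1+h$. Each pair factor has second moment at most $2h+h^2\le1$. Hence $E\,e_Q(\varphi)^2\le2h^{|Q|}$. Changing one bit $\omega_Q$ therefore gives a divergence between samples of at most $nh^{|Q|+2}/6$. This is below $1/2$ whenever
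$$n\le h^{-(\alpha r-\sqrt r)}=2^{\gamma p^2+O(p^{3/2})}. \tag{A.2}$$

*The explanations.* Let $\pi=\frac12+\frac\tau8$, with $\tau\in J_Q$ and $Q\in\mathcal T$. A set $S$ is sufficient in exactly two cases.

- We have $S\cap[r]>Q$. The minimal such sets have the form $(Q\cap[i-1])\cup\{i\}$ with $i\in[r]$. There are at most $r$ of them.
- We have $\omega_Q=1$ and $S\cap[r]=Q$, and $S$ meets every pair. This case adds $2^q\ge r$ minimal sets.

A fixed paired feature thus has LXI equal to 0 if $\omega_Q=0$. If $\omega_Q=1$, its LXI is at least $2^{q-1}/(2^q+r)\ge1/4$.

Assume (A.2), and draw $\omega$ uniformly. Apply (T3) to each pair of vectors that differ only in $\omega_Q$. Every estimator then has mean error at least $1/16$ at this $\pi$. These thresholds have total measure at least $3/32$, so
$$R_n^A\ge\frac3{512}>\frac1{200}.$$
Together with the upper bound, this proves $n^A=2^{(\gamma+o(1))p^2}$. ∎
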